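# Optimal Experts Do Not Break the $H^{3/2}$ Barrier in Risk-Sensitive Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning from $N$ demonstrations in an episodic MDP with $S$ states, horizon $H$ and known transitions. Rajaraman et al. (2021) showed that a general deterministic expert forces suboptimality $\Omega(H^{3/2}/N)$, and that in certain small MDPs an *optimal* expert permits a rate linear in $H$. We determine how far this benefit extends when the objective is the expected utility $u$ of the return. Unless $u$ is linear or exponential, every learner suffers suboptimality $\Omega(SH^{3/2}/N)$ against some optimal deterministic expert, with probability $1-e^{-\Omega(SH)}$. More precisely, we prove the lower bound $\Omega(SH^2\omega_u(H^{-1/2})/N)$, where $\omega_u$ is the modulus of continuity of $u$ in a Hellinger-type metric. For a fixed number of actions, we match this bound up to logarithms for every Hölder utility to which it applies. Linear and exponential utilities have rate $\widetilde\Theta(SH/N)$. Thus no horizon exponent strictly between $1$ and $3/2$ occurs, while every exponent in $[3/2,2)$ does. Conditional value at risk has exponent $3/2$, and a utility with a jump restores the quadratic barrier.

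## 1 Introduction

A demonstrator is usually chosen for being good at the task. It is therefore natural to assume in imitation learning (IL) that the expert is optimal, and to ask what this assumption buys. Good drivers and good investors, however, care about more than their average outcome. We ask whether the statistical benefit of optimality survives when risk matters.

Consider an MDP with $S$ states, $A\ge2$ actions, horizon $H\ge2$, initial distribution $\rho$, transitions $P_t$ and rewards $r_t(s,a)\in[0,1]$. The *wealth* before step $t$ is $w_t=\frac1H\sum_{i<t}r_i(s_i,a_i)$. A *utility* is a nondecreasing function $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$ that is continuous at these two endpoints. The value of a policy is
$$J_{r,u}(\pi)=H\,\mathbb E_\pi\,u(w_{H+1}).$$
The choice $u(x)=x$ gives the usual expected return. Policies may be randomized and may depend on past states and actions, as optimal policies generally must.

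The expert $\pi^*$ is deterministic and maximizes $J_{r,u}$. The learner knows $\rho$, $P$ and $u$, and receives a dataset $D$ of $N$ independent expert trajectories. It never observes rewards. Its suboptimality is $J_{r,u}(\pi^*)-J_{r,u}(\widehat\pi)$, and $\mathfrak M_u$ denotes the minimax expected suboptimality over all instances of the given size. Constants in $\lesssim_u$ and $\gtrsim_u$ depend only on $u$. The notations $\widetilde O$ and $\widetilde\Theta$ also hide logarithms.

Much is known for $u(x)=x$ and Markov experts. Behavior cloning compounds its errors quadratically in $H$ (Ross and Bagnell, 2010). Without the transitions, the minimax rate is $SH^2/N$ even for optimal experts. With them, Mimic-MD achieves $SH^{3/2}/N$ (Rajaraman et al., 2020).

Rajaraman et al. (2021) proved that the exponent $3/2$ is sharp, using an expert that is not optimal. For optimal experts they obtained $\widetilde O(H/N)$ on their 4-state hard instance, and $\widetilde O(1/N)$ on 3-state MDPs with terminal rewards. This suggests that optimality is a general remedy for superlinear dependence on the horizon, and it raises three questions.

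1. Can the $H^{3/2}$ barrier hold for an expert that is optimal for the very objective on which the learner is judged?
2. Which utilities admit a rate linear in $H$?
3. What determines the rate for the others?

### Main Contributions

(i) Say that $u$ has *constant absolute risk aversion* (CARA) if $u(x)=x$ or $u(x)=(e^{\beta x}-1)/(e^\beta-1)$ for some $\beta\ne0$. For **every** other utility we prove a lower bound of order $SH^2\omega_u(H^{-1/2})/N\gtrsim SH^{3/2}/N$ (Theorem 1). It holds with overwhelming probability, in an MDP with a single decision.

(ii) For Hölder utilities, we show that this bound is sharp in $S$, $H$ and $N$ up to logarithms (Theorem 2). The learner needs only a bound on the modulus of $u$.

(iii) We show that the CARA exception is necessary, since these utilities have rate $\widetilde\Theta(SH/N)$ (Theorem 3).

For fixed $A$, the resulting rates include the following. Here $0<\alpha<1$.

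| Objective | Minimax rate, up to logarithms |
|---|---|
| Linear or exponential utility | $SH/N$ |
| Any other Lipschitz utility | $SH^{3/2}/N$ |
| Conditional value at risk | $SH^{3/2}/N$ |
| Power utility $x^\alpha$ | $SH^{\max\{3/2,\,2-\alpha\}}/N$ |
| S-shaped utility $\frac12+\frac12\operatorname{sgn}(2x-1)\lvert 2x-1\rvert^\alpha$ | $SH^{2-\alpha/2}/N$ |
| Target utility $\mathbb 1\{x\ge1/2\}$ | at least $SH^2/N$ |

## 2 Related work

The closest work is Rajaraman et al. (2021), whose minimax template we use for our upper bounds. For optimal experts with known transitions, the best earlier lower bound we know of is $\Omega(SH/N)$ (Rajaraman et al., 2020). Foster et al. (2024) obtain fast rates in terms of the size of a policy class. Joshi et al. (2025) do so in terms of the size of a reward class, for optimal demonstrators in contextual bandits. Our rewards have $SAH$ parameters and our values have range $H$, so parameter counting alone suggests $SAH^2/N$.

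Lazzati and Metelli (2025a) model the expert as we do, and learn the utility when the reward is known. Lazzati and Metelli (2025b) match the return distribution of an arbitrary expert in Wasserstein distance. With known transitions and unknown rewards they use $\widetilde O(SAH^3/\epsilon^2)$ demonstrations for accuracy $\epsilon$, and their guarantee covers all Lipschitz utilities. For expected utility with an optimal expert, we reduce this to $\widetilde O(SAH^{3/2}/\epsilon)$ and match it from below for fixed $A$.

It is classical that preferences between gambles are independent of wealth exactly under CARA (Pratt, 1964). Planning is treated by Howard and Matheson (1972) for exponential utility and by Bäuerle and Rieder (2014) in general.

Our lower bound uses the rare informative examples of Ehrenfeucht et al. (1989) and the counting argument of Benedek and Itai (1991), which Long (1995) applied to halfspaces. Our upper bound uses Maurey's sampling method (Pisier, 1981), along with chaining, Snell envelopes and a Calderón–Zygmund stopping argument.

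## 3 Minimax algorithmic framework and the modulus of a utility

**Definition 1 (Modulus).** For $x,y\in[0,1]$ and $\xi>0$, let
$$d(x,y)=\tfrac12\big|\sqrt x-\sqrt y\big|+\tfrac12\big|\sqrt{1-x}-\sqrt{1-y}\big|,\qquad \omega_u(\xi)=\sup_{d(x,y)\le\xi}|u(x)-u(y)|.$$

This is a form of the first-order modulus of Ditzian and Totik (1987). The map $x\mapsto(\sqrt x-\sqrt{1-x})/2$ identifies $([0,1],d)$ with an interval of length one. Hence
$$\omega_u(c\xi)\le\lceil c\rceil\,\omega_u(\xi)\ \text{ for }c>0,\qquad \omega_u(\xi)\ge\xi/2\ \text{ for }\xi\le1. \tag{1}$$
The identity $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ and its analogue for $1-x,1-y$ give
$$|x-y|\le\xi\max\big\{\xi,\sqrt{\min(x,1-x)}\big\}\ \Longrightarrow\ d(x,y)\le\xi, \tag{2}$$
$$d(x,y)\le\xi\ \Longrightarrow\ |x-y|\le\min\{2\xi,\ 4\xi\sqrt x+4\xi^2\}. \tag{3}$$

Extend functions on $[0,1]$ to $\mathbb R$ by constants, and append an irrelevant final state $s_{H+1}$. For a reward $r$ and a nondecreasing $v:[0,1]\to[0,1]$, the Bellman equations are $V_{H+1}(s,w)=v(w)$ and
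$$Q_t(s,w,a)=\sum_{s'}P_t(s'\mid s,a)\,V_{t+1}\Big(s',w+\frac{r_t(s,a)}H\Big),\qquad V_t(s,w)=\max_aQ_t(s,w,a).$$
The *gap* at step $t$ is $\Delta_t^{r,v}=V_t(s_t,w_t)-Q_t(s_t,w_t,a_t)\ge0$. Writing $J^*_{r,v}=\max_\pi J_{r,v}(\pi)$ and telescoping, we get
$$J^*_{r,v}-J_{r,v}(\pi)=H\,\mathbb E_\pi\sum_{t=1}^H\Delta^{r,v}_t. \tag{4}$$

Given a class $\mathcal U$ of such functions $v$, let $\mathcal R_D$ be the set of pairs $(r,v)$ with $v\in\mathcal U$ whose gaps vanish at every demonstrated step. Following Rajaraman et al. (2021), define
$$\widehat\pi\in\arg\min_\pi\ \sup_{(r,v)\in\mathcal R_D}\big[J^*_{r,v}-J_{r,v}(\pi)\big]. \tag{OPT}$$
If $\pi^*$ is optimal for a pair with $v\in\mathcal U$, that pair lies in $\mathcal R_D$ almost surely. Comparing $\widehat\pi$ with $\pi^*$ in (OPT) then bounds the suboptimality by
$$H\sup_{(r,v)\in\mathcal R_D}\mathbb E_{\pi^*}\sum_t\Delta^{r,v}_t. \tag{5}$$

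## 4 Minimax lower bound for general utilities

**Theorem 1.** *Let $u$ be a utility that is not CARA. There are $c_u>0$ and $H_u$ such that the following holds whenever $S\ge3$, $H\ge H_u$ and $N\ge SH$. There are dynamics $(\rho,P)$ such that, for every learner, some reward $r$ and some deterministic optimal expert satisfy*
$$\Pr\left(J_{r,u}(\pi^*)-J_{r,u}(\widehat\pi)\ge c_u\frac{SH^2}N\,\omega_u(H^{-1/2})\right)\ge1-e^{-c_uSH}.$$

By (1), the threshold is at least $c_uSH^{3/2}/(2N)$. If $u$ has a jump, it is of order $SH^2/N$.

### 4.1 The one-decision MDP example

We describe the construction informally for $u(x)=2x-x^2$. The proof is in Appendix A.1.

Since $u$ is not CARA, there is a gamble that the expert accepts on one side of some wealth level and declines on the other. The episode begins with a constant fraction of $H$ uncontrolled steps, whose states are independent. Each time–state pair pays $0$ or $1$ according to an unknown table with order $SH$ entries. The resulting wealth fluctuates by order $H^{-1/2}$, and we center it at the level of indifference. The gamble is then offered with probability $q$, a small multiple of $SH/N$.

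Each offer in the dataset reveals at most one bit, so the dataset contains only a small fraction of the bits in the table. The learner therefore decides wrongly on a constant fraction of new offers. A wrong decision costs order $H\cdot H^{-1/2}$, and the suboptimality is of order $q\sqrt H\asymp SH^{3/2}/N$.

In the 4-state MDP of Rajaraman et al. (2021), errors have both signs and $\sqrt H$ is the size of their sum. Here every error hurts, and $\sqrt H$ is the size of each one. For a general utility we place the fluctuating wealth where $u$ is steepest. Near wealth $x$ it can fluctuate by about $\sqrt{x(1-x)/H}+1/H$, which explains the metric $d$.

## 5 Matching upper bounds

**Theorem 2.** *Let $u$ be a Hölder continuous utility. Let $\mathcal U$ consist of all nondecreasing $v:[0,1]\to[0,1]$ with $\omega_v\le\omega_u$. Fix $\delta\in(0,1)$ and put $L=\log(4NHSA/\delta)$. If $\pi^*$ is optimal for $(r,v)$ with $v\in\mathcal U$, then with probability at least $1-\delta$, (OPT) satisfies*
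$$J_{r,v}(\pi^*)-J_{r,v}(\widehat\pi)\lesssim_u\frac{SAH^2}N\,\omega_u(H^{-1/2})\,L^6.$$

**Theorem 3.** *If $u$ is CARA, then (OPT) with $\mathcal U=\{x\mapsto x\}$ has suboptimality $\lesssim_u SAHL^5/N$ with probability at least $1-2\delta$. Conversely, $\mathfrak M_u\gtrsim_u SH/N$ for $N\ge S\ge2$.*

Suboptimality lies in $[0,H]$. Taking $\delta=1/N$ therefore gives the following classification.

**Corollary 1.** *Fix $A$ and a Hölder utility $u$. For $S\ge3$, large $H$ and $N\ge SH$,*
$$\mathfrak M_u=\begin{cases}\widetilde\Theta(SH/N)&\text{if $u$ is CARA},\\[2pt] \widetilde\Theta\big(SH^2\omega_u(H^{-1/2})/N\big)&\text{otherwise.}\end{cases}$$

Because the learner in Theorem 2 does not know $v$, the results also cover conditional value at risk. We use the variational form of Rockafellar and Uryasev (2002).

**Corollary 2.** *Fix $A$ and $\alpha\in(0,1)$, and replace the objective by*
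$$J^\alpha_r(\pi)=H\max_{b\in[0,1]}\big\{b-\alpha^{-1}\mathbb E_\pi(b-w_{H+1})_+\big\}.$$
*For $S\ge4$, large $H$ and $N\ge SH$, the minimax rate is $\widetilde\Theta(SH^{3/2}/N)$.*

### 5.1 From demonstrated gaps to expected gaps

To bound (5), we must show that gaps which vanish on the data are small in expectation. The difficulty is that one trajectory can contain many small gaps. We use the fact that optimal values form a supermartingale along the expert's path. Two nearby supermartingales have comparable *total* drift, however long the path is.

Fix $\pi^*$. A *node* of depth $t$ is a sequence $h=(s_1,\dots,s_t)$, which determines the expert's actions through time $t$. Its children are its $S$ one-step extensions. A trajectory $\tau$ passes through nodes $h_1,\dots,h_{H+1}$. For a function $X$ on nodes and an interval $I\subseteq[H]$, put
$$PX(h)=\sum_{s'}P_t(s'\mid s_t,a_t)X(h,s'),\qquad\partial X=X-PX,\qquad G_I^X(\tau)=\sum_{t\in I}\partial X(h_t).$$
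The *nodes of $I$* are those with depth between $\min I$ and $\max I+1$. We call $X$ a *supermartingale on $I$* if $\partial X\ge0$ at all depths in $I$. Let $M=e^L=4NHSA/\delta$.

**Definition 2 (Code).** A finite set $\mathcal F$ of $[0,1]$-valued functions on the nodes of $I$ is a *$\gamma$-code* for a class $\mathcal X$ on $I$ if the following holds. For each $X\in\mathcal X$ there is a random $F\in\mathcal F$ such that $\Pr(|F(h)-X(h)|>\gamma)\le M^{-8}$ at every node $h$ of $I$.

**Lemma 1.** *Let $\mathcal X$ be a class of $[0,1]$-valued supermartingales on $[H]$. Let $1\le K\le\log_2M$, $\gamma_k=2^{-k}$ and $\Lambda=90K^2L$. Let $\mathcal I_0=\{[H]\},\mathcal I_1,\dots,\mathcal I_K$ be partitions into intervals, each block being the union of one or two blocks of the next partition. Fix a $\gamma_k$-code $\mathcal F_{k,I}$ on each $I\in\mathcal I_k$, and put*
$$\mathcal H_{k,I}=\log|\mathcal F_{k,I}|+5L,\qquad\mathcal E=\sum_{k=0}^K\sum_{I\in\mathcal I_k}\gamma_k\mathcal H_{k,I}.$$
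*With probability at least $1-\delta$, every $X\in\mathcal X$ with $\partial X\le\gamma_K$ at all demonstrated steps satisfies*
$$\mathbb E_{\pi^*}\sum_{I\in\mathcal I_K}G_I^X\,\mathbb 1\{G_I^X>5\Lambda\gamma_K\}\lesssim\frac{L^3\mathcal E}N+L\gamma_K\big(H-|\mathcal I_K|\big).$$

At wealth resolution $\xi\ge H^{-1/2}$, we construct codes of accuracy about $\omega_u(\xi)$ and log-size $\widetilde O(SA/\xi^2)$. At finer resolutions it is cheaper to describe all $SAH$ rewards. The two descriptions meet at $\xi=H^{-1/2}$, the scale used by the lower bound.

## 6 Future work

Our upper bounds are statistical, and we do not give an efficient implementation of (OPT). They exceed the lower bounds by a factor $A$ and by logarithms. For utilities that are not Hölder, including those with jumps, we prove only the lower bound. It would also be useful to locate the transition from $H$ to $H^{3/2}$ when the utility approaches CARA as $H$ grows.

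## Appendix A

Throughout, $\omega=\omega_u$.

### A.1 Proof of Theorem 1

For $\lambda\ge1$, put
$$\mathcal Y_+=[\lambda+\sqrt\lambda,\ \lambda+2\sqrt\lambda],\qquad\mathcal Y_-=[\lambda-2\sqrt\lambda,\ \lambda-\sqrt\lambda].$$
We first find two gambles whose ranking reverses between these intervals.

**Lemma 2.** *Suppose $u$ is not CARA. There are $\kappa\in(0,1/4]$ and $c>0$ such that the following holds for all large $H$, with $\tilde u$ equal to either $u$ or $1-u(1-\cdot)$. There are $\lambda\in[1,\kappa H/8]$, points $x_0,x_1,x_2\in[0,1-2\kappa]$ and distributions $p^+,p^-$ on $\{0,1,2\}$ such that*
$$\phi(y)=\sum_i(p_i^+-p_i^-)\,\tilde u(x_i+y/H)$$
*satisfies $\pm\phi\ge c\,\omega(H^{-1/2})$ on $\mathcal Y_\pm$.*

*Proof.* It suffices to prove the inequality with $p^+-p^-$ replaced by a vector $\nu$ satisfying $\sum_i\nu_i=0$ and $\|\nu\|_1\lesssim_u1$. We can then normalize its positive and negative parts.

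**Case 1: $\sup_\xi\omega(\xi)/\xi<\infty$.** Here $u$ is continuous, and it is locally Lipschitz on $(0,1)$. Consider the pairs $(u(y),u'(y))$ at points of differentiability in $(0,1)$. They do not lie on a vertical line, since $u$ is not constant. If they lay on another line, then $u'=\beta u+\beta'$ almost everywhere. Local absolute continuity and the endpoint values would then make $u$ CARA.

Three of these pairs are therefore not collinear. So there are $y_0,y_1,y_2\in(0,1)$ and $\nu$ with
$$\sum_i\nu_i=0,\qquad\sum_i\nu_iu(y_i)=0,\qquad\sum_i\nu_iu'(y_i)=1.$$
Choose $\kappa$ with all $y_i\in[2\kappa,1-2\kappa]$. Set $\tilde u=u$, $\lambda=\kappa H/8$ and $x_i=y_i-\lambda/H$. With $z=(y-\lambda)/H$,
$$\sum_i\nu_iu(x_i+y/H)=z+o(z).$$
On $\mathcal Y_\pm$ we have $\pm z\asymp_u H^{-1/2}\asymp_u\omega(H^{-1/2})$, which proves the claim.

**Case 2: $\sup_\xi\omega(\xi)/\xi=\infty$.** By (1), $\liminf_{\xi\to0}\omega(\xi)/\xi\ge\omega(\xi')/\xi'$ for every $\xi'$. Thus $\omega(\xi)/\xi\to\infty$.

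A monotone function is differentiable almost everywhere, and $u$ is continuous at the endpoints. We can therefore fix points of differentiability $y_1,y_2\in(0,1)$ with $u(y_1)\ne u(y_2)$. Choose $\kappa$ with both in $[2\kappa,1-2\kappa]$.

Let $\xi=\frac1{12}\sqrt{\kappa/H}$. Pick $x_-<x_+$ with $d(x_-,x_+)\le\xi$ and $u(x_+)-u(x_-)\ge\omega(\xi)/2$. If $x_-\le1/2$, take $\tilde u=u$. Otherwise take $\tilde u=1-u(1-\cdot)$, and replace $(x_-,x_+,y_1,y_2)$ by $(1-x_+,1-x_-,1-y_1,1-y_2)$. In both cases the stated properties hold for $\tilde u$, and $x_-\le1/2$. Set
$$\lambda=\max\{1,\kappa x_-H/8\},\qquad x_0=x_--\frac{\lambda-\sqrt\lambda}H,\qquad x_i=y_i-\frac\lambda H\quad(i=1,2).$$
These lie in the required ranges for large $H$. By (3),
$$x_+-x_-\le4\xi\sqrt{x_-}+4\xi^2\le2\sqrt\lambda/H.$$
Hence $x_0+y/H\le x_-$ on $\mathcal Y_-$, and $x_0+y/H\ge x_+$ on $\mathcal Y_+$. On both intervals, differentiability gives $\tilde u(x_i+y/H)=\tilde u(y_i)+O_u(H^{-1/2})$ for $i=1,2$.

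Take $\nu_0=1$, and let $\nu_1,\nu_2$ solve
$$\nu_1+\nu_2=-1,\qquad\nu_1\tilde u(y_1)+\nu_2\tilde u(y_2)=-\tfrac12\big(\tilde u(x_-)+\tilde u(x_+)\big).$$
The solution is bounded independently of $H$. On $\mathcal Y_\pm$, monotonicity gives
$$\pm\sum_i\nu_i\tilde u(x_i+y/H)\ge\omega(\xi)/4-O_u(H^{-1/2}).$$
For large $H$ this is at least $\omega(\xi)/8$, which is $\gtrsim_u\omega(H^{-1/2})$ by (1). ∎

Next we show that different reward tables often put the wealth on opposite sides.

**Lemma 3.** *There are absolute constants $n_0,c_0>0$ with the following property. Let $n\ge n_0$ be even, $B\ge1$ and $1\le\lambda\le n/4$. Let $s_1,\dots,s_n$ be independent in $\{0,\dots,B\}$, taking each nonzero value with probability $2\lambda/(nB)$. For $\theta\subseteq[n]\times[B]$, put $Y_\theta=\#\{t:(t,s_t)\in\theta\}$. If $|\theta|=|\theta'|=nB/2$ and $|\theta\setminus\theta'|\ge nB/8$, then*
$$\Pr(Y_\theta\in\mathcal Y_+,\ Y_{\theta'}\in\mathcal Y_-)\ge c_0.$$

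*Proof.* Otherwise the probability tends to zero along a sequence of instances with $n\to\infty$. Pass to a subsequence on which $\lambda\to\lambda_\infty\in[1,\infty]$ and $|\theta\setminus\theta'|/|\theta|\to\sigma\in[1/4,1]$.

Suppose $\lambda_\infty<\infty$. Each $s_t$ is nonzero with probability $2\lambda/n\to0$. The numbers of visits to $\theta\setminus\theta'$, $\theta'\setminus\theta$ and $\theta\cap\theta'$ thus converge to independent Poisson variables with means $\sigma\lambda_\infty$, $\sigma\lambda_\infty$ and $(1-\sigma)\lambda_\infty$. Each $\mathcal Y_\pm$ contains a nonnegative integer $k_\pm$, which is constant along a further subsequence. The probability that the three counts equal $(k_+,k_-,0)$ has a positive limit, a contradiction.

Suppose $\lambda_\infty=\infty$. The vector $(Y_\theta-\lambda,Y_{\theta'}-\lambda)/\sqrt\lambda$ is a sum of independent centered vectors with entries bounded by $\lambda^{-1/2}$. Its coordinates have variance at most one. Each of the $n$ summands of $aY_\theta+bY_{\theta'}$ vanishes with probability at least $1/2$. By Cauchy–Schwarz, its variance is at least half its second moment. Therefore
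$$\operatorname{Var}(aY_\theta+bY_{\theta'})\ge(a^2+b^2)\lambda/8.$$
By the Lindeberg–Feller theorem, a subsequence of the vectors converges to a nondegenerate Gaussian. This limit gives positive mass to $(1,2)\times(-2,-1)$, again a contradiction. ∎

**Reward tables.** Take the objects of Lemma 2. Set $n=2\lfloor\kappa H/2\rfloor$, $B=S-1$ and $q=nB/(32N)\le1$. For large $H$ we have $n\ge n_0$ and $\lambda\le n/4$.

Split $[n]\times[B]$ into $nB/2$ pairs, and consider sets that contain one element of each pair. By Hoeffding's inequality, at most a fraction $e^{-nB/16}$ of them differ from a given one in fewer than $nB/8$ pairs. Greedy selection gives a family $\Theta$ with $|\Theta|\ge e^{nB/16}$, any two distinct members of which satisfy Lemma 3.

**The MDP.** The states are $0,\dots,B$, and two of the actions are named $+$ and $-$.

- At steps $1,\dots,n$, the states are drawn as in Lemma 3, regardless of the actions. The reward is $\mathbb 1\{(t,s_t)\in\theta\}$.
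- At step $n+1$, the state is $1$ with probability $q$ and is $0$ otherwise. The reward is zero. Action $+$ in state $1$ draws the next state from $p^+$. Every other state–action pair draws it from $p^-$.
- The state $i$ so drawn is kept for the remaining $H-n-1\ge(1-2\kappa)H$ steps. It pays $x_iH/(H-n-1)\le1$ per step.

The final wealth is $x_i+Y_\theta/H$. If Lemma 2 used the reflected utility, replace every reward $r$ by $1-r$ and exchange the roles of $p^+$ and $p^-$ in the dynamics. In both cases, the advantage of $+$ at the one decision is $H\phi(Y_\theta)$.

The expert plays $+$ at that decision if $\phi(Y_\theta)>0$, and plays $-$ in all other situations. It is deterministic and optimal. The dynamics do not depend on $\theta$.

**A policy is good for at most one table.** For a policy $\pi$, let $f(s_1,\dots,s_n)$ be its probability of playing $+$ at the decision, given these states and $s_{n+1}=1$. Its suboptimality under $\theta$ is
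$$qH\,\mathbb E\big[\max\{\phi(Y_\theta),0\}-f\phi(Y_\theta)\big].$$
The integrand is nonnegative. Put $g=c\,\omega(H^{-1/2})$. On the event in Lemma 3, the integrands for $\theta$ and $\theta'$ sum to at least $(1-f)g+fg=g$. Hence $\pi$ has suboptimality below $\epsilon=c_0qHg/2$ for at most one $\theta\in\Theta$.

**Counting datasets.** Draw $\theta$ uniformly from $\Theta$. Condition on the learner's random seed, the first $n+1$ states of every demonstration, and one draw from each of $p^+$ and $p^-$ per demonstration. All of these are independent of $\theta$.

Let $N_1\sim\operatorname{Bin}(N,q)$ be the number of demonstrations that reach the decision. As $\theta$ varies, the dataset takes at most $2^{N_1}$ values, and so does the learner's output. Therefore
$$\Pr(\text{suboptimality}<\epsilon)\le\frac{\mathbb E\,2^{N_1}}{|\Theta|}\le(1+q)^Ne^{-nB/16}\le e^{-nB/32}.$$
Some fixed $\theta$ satisfies the same bound. Since $nB\gtrsim_uSH$, the theorem follows. ∎

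**Remark (two states).** Rajaraman et al. (2021) obtain a nearly linear rate for all two-state risk-neutral MDPs. For $u(x)=2x-x^2$, Theorem 1 holds even with $S=2$. In Case 1 take $(y_0,y_1,y_2)=(0.1,0.2,0.3)$. The decision is then between $x_1$ for sure and a gamble on $\{x_0,x_2\}$.

Split the remaining steps into three phases of length at least $H/4$. In the first, the state records whether the sure option was taken, and pays $(x_1-x_0)H$ in total if so. In the second, it records whether the gamble was taken and won, and pays $(x_2-x_0)H$ if so. The third always pays $x_0H$. The rest of the proof applies with $B=1$.

### A.2 Proof of Lemma 1

Say that $X$ and $Y$ are *$\gamma$-close at step $t$* of a trajectory if $|X-Y|\le\gamma$ at $h_t$ and at all its children. They are *$\gamma$-close on $I$* if this holds for every $t\in I$.

**Lemma 4.** *If $X,Y$ are supermartingales on $I$ and $0<\eta\le1$, then*
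$$\mathbb E_{\pi^*}\Big[\mathbb 1\{\gamma\text{-close on }I\}\exp\Big(\frac\eta{4\gamma}\big(G_I^X-(1+\eta)G_I^Y\big)\Big)\Big]\le2.$$

*Proof.* Put $m=4\gamma/(\eta(1+\eta))$ and $U=m+\gamma+X-Y$. At a close step, $U$ lies in $[m,(1+\eta)m]$ at $h_t$ and at its children. Since $\partial X,\partial Y\ge0$, the mean value theorem gives
$$\log\frac{U(h_t)}{PU(h_t)}\ge\frac{\partial X(h_t)}{(1+\eta)m}-\frac{\partial Y(h_t)}m=\frac\eta{4\gamma}\big(\partial X(h_t)-(1+\eta)\partial Y(h_t)\big).$$
Let $R_t=U(h_{t+1})/PU(h_t)$ at a close step, and $R_t=0$ otherwise. Closeness at step $t$ is determined by $h_t$, so $\mathbb E[R_t\mid h_t]\le1$. Thus $\mathbb E\prod_{t\in I}R_t\le1$. If all steps are close, then
$$\prod_{t\in I}R_t=\frac{U(h_{\max I+1})}{U(h_{\min I})}\prod_{t\in I}\frac{U(h_t)}{PU(h_t)}.$$
The first factor is at least $1/2$, and the lemma follows. ∎

**Step 1: replacing codes by supermartingales.** For $F\in\mathcal F_{k,I}$, define $W=F$ at depth $\max I+1$ and $W=\max\{F,PW\}$ at earlier depths. This is the Snell envelope, the smallest supermartingale on $I$ that dominates $F$. Let $\mathcal W_{k,I}$ be the set of these envelopes. It does not depend on the data.

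Fix $X\in\mathcal X$ and its random codeword $F$. Let $Z(h)$ be the probability that the expert's path from $h$, including $h$ itself, meets a node of $I$ where $|F-X|>\gamma_k$. This hitting probability is a supermartingale. So $X+\gamma_k+Z$ is a supermartingale dominating $F$, and
$$X-\gamma_k-Z\le F\le W\le X+\gamma_k+Z.$$

We have $\mathbb E_FZ(h)\le(H+1)M^{-8}\le M^{-7}$. As $\gamma_k\ge1/M$, Markov's inequality gives $\Pr_F(|W(h)-X(h)|>2\gamma_k)\le M^{-6}$. Closeness along a fixed trajectory involves at most $H(S+1)\le M$ nodes. Hence $2\gamma_k$-closeness fails along it with probability at most $M^{-5}$.

For any dataset, add the number of demonstrations on which closeness fails to $M^4$ times the probability that it fails on a fresh expert trajectory. The mean of this sum over $F$ is at most $(N+M^4)M^{-5}<1$. We can therefore choose $W_{k,I}\in\mathcal W_{k,I}$ such that

$(\ast)$ $W_{k,I}$ and $X$ are $2\gamma_k$-close on $I$ along every demonstration, and along a fresh trajectory with probability at least $1-M^{-4}$.

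**Step 2: two uniform deviation bounds.** Write $\tau_1,\dots,\tau_N$ for the demonstrations. Put $\eta=1/K$ and $\sigma_k=12K\gamma_k$. For $I\in\mathcal I_k$, a child block $I'\in\mathcal I_{k+1}$, $W\in\mathcal W_{k,I}$ and $W'\in\mathcal W_{k+1,I'}$, define
$$\varepsilon(\tau)=\mathbb 1\{W,W'\text{ are }3\gamma_k\text{-close on }I'\}\,\big(G^W_{I'}-(1+\eta)G^{W'}_{I'}-\sigma_kL\big)_+.$$
Lemma 4 gives $\mathbb Ee^{\varepsilon/\sigma_k}\le1+2/M$. Thus $\mathbb E\exp(\sum_i\varepsilon(\tau_i)/\sigma_k)\le e^2$.

For $W\in\mathcal W_{k,I}$, let $p_W=\Pr(G_I^W>2\Lambda\gamma_k)$, and let $n_W$ count the demonstrations on which this event occurs. Then $\mathbb Ee^{-n_W}\le e^{-Np_W/2}$.

There are at most $M^2$ pairs $(k,I)$. By Markov's inequality and a union bound, with probability at least $1-(e^2+1)M^{-3}\ge1-\delta$, all the above choices satisfy
$$\sum_i\varepsilon(\tau_i)\le\sigma_k(\mathcal H_{k,I}+\mathcal H_{k+1,I'}),\qquad Np_W\le2n_W+2\mathcal H_{k,I}. \tag{6}$$
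Fix such a dataset, any $X$ satisfying the hypothesis of Lemma 1, and envelopes satisfying $(\ast)$.

**Step 3: passing from fine to coarse scales on the data.** Set $\ell_K=5$ and $\ell_k=(1+\eta)\ell_{k+1}+24KL$. Since $(1+\eta)^K\le3$, all $\ell_k$ are at most $\Lambda$. Define
$$\Psi_k=\sum_{i=1}^N\sum_{I\in\mathcal I_k}\big(G_I^{W_{k,I}}(\tau_i)-\ell_k\gamma_k\big)_+.$$
At demonstrated steps, $\partial W_{K,I}\le\partial X+4\gamma_K\le5\gamma_K$. Hence $\Psi_K\le5N\gamma_K(H-|\mathcal I_K|)$.

By $(\ast)$, the envelopes of a block at level $k$ and of its child are $3\gamma_k$-close along each demonstration. A block has at most two children, and
$$\ell_k\gamma_k=2\big[(1+\eta)\ell_{k+1}\gamma_{k+1}+\sigma_kL\big].$$
Thus, on each demonstration,
$$\big(G_I^{W_{k,I}}-\ell_k\gamma_k\big)_+\le\sum_{I'}\Big[(1+\eta)\big(G_{I'}^{W_{k+1,I'}}-\ell_{k+1}\gamma_{k+1}\big)_++\varepsilon_{I'}\Big],$$
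where $I'$ ranges over the children and $\varepsilon_{I'}$ is the corresponding variable from Step 2.

By (6), these variables sum to at most $48K\mathcal E$ over all demonstrations, blocks and levels. So $\Psi_k\le3(\Psi_K+48K\mathcal E)$ for every $k$. Also $\Lambda\gamma_k\sum_In_{W_{k,I}}\le\Psi_k$. The second part of (6) now gives
$$\Lambda\sum_{k,I}\gamma_kp_{W_{k,I}}\le\frac2N\Big(\sum_k\Psi_k+\Lambda\mathcal E\Big)\lesssim\frac{L^3\mathcal E}N+L\gamma_K(H-|\mathcal I_K|). \tag{7}$$

**Step 4: a fresh trajectory.** Given the data, $X$ and its envelopes are fixed. Apply Lemma 4 with $\eta=1$ to each pair $(X,W_{k,I})$, and to $(X,0)$ with $\gamma=1$. Together with $(\ast)$, this shows that outside an event of probability $4M^{-2}$,
$$G_I^X\le2G_I^{W_{k,I}}+32L\gamma_k\ \text{ for all }(k,I),\qquad G^X_{[H]}\le16L.$$

Call $(k,I)$ *heavy* if $G_I^X>5\Lambda\gamma_k$. When these inequalities hold, the root is not heavy, and every heavy block satisfies $G_I^{W_{k,I}}>2\Lambda\gamma_k$.

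The heavy blocks with no heavy ancestor are disjoint and cover all heavy blocks of level $K$. Each has a parent that is not heavy. Since $\partial X\ge0$, such a block at level $k$ has $G_I^X\le10\Lambda\gamma_k$. Therefore
$$\sum_{I\in\mathcal I_K\text{ heavy}}G_I^X\le10\Lambda\sum_{k,I}\gamma_k\,\mathbb 1\{G_I^{W_{k,I}}>2\Lambda\gamma_k\}.$$
Take expectations and use (7). The exceptional event contributes at most $4HM^{-2}\le1/N$. ∎

### A.3 Proof of Theorem 2

Let $\mathcal X$ consist of the processes $X(h_t)=V_t(s_t,w_t)$, over all rewards $r$ and all $v\in\mathcal U$. They are $[0,1]$-valued supermartingales with $\partial X(h_t)=\Delta_t^{r,v}$.

Take $K=\lceil\log_2(NH)\rceil$ and $\mathcal I_k=\{[H]\}$ for all $k$. Lemma 1 then bounds (5) by $O(HL^3\mathcal E/N)$. It suffices to construct, for each $k$, a $\gamma_k$-code with
$$\gamma_k\log|\mathcal F_k|\lesssim_uSAH\,\omega(H^{-1/2})\,L^2. \tag{8}$$
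By continuity, choose $\xi\in(0,1)$ with $\omega(\xi)=\gamma_k/5$.

**Fine scales: $\xi<H^{-1/2}$.** Round each reward down to a multiple of $\xi^2$. Round the argument of $v$ down to a multiple of $\xi^2$, and its value down to a multiple of $\omega(\xi)$. By (2), the utility of every trajectory changes by at most $3\omega(\xi)$. The optimal value process of the rounded problem is therefore within $\gamma_k$ of $X$ at every node. These processes form the code.

The rounded utility is nondecreasing, so it is specified by at most $1/\omega(\xi)$ grid positions. Hence
$$\log|\mathcal F_k|\le\big(SAH+1/\omega(\xi)\big)\log(\xi^{-2}+2).$$
Hölder continuity, (3) and $\gamma_k\ge1/M$ give $\log(\xi^{-2}+2)\lesssim_uL$. Since $\omega(\xi)\le\omega(H^{-1/2})$ and $H\omega(H^{-1/2})\ge1/2$, this proves (8).

**Coarse scales: $\xi\ge H^{-1/2}$.** For a time $t$ and a wealth $w\in[0,(t-1)/H]$, put
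$$\mu=\min\Big\{w,\frac{t-1}H-w\Big\},\qquad\zeta=\xi\max\{\xi,\sqrt\mu\}.$$
Every final wealth $x$ reachable from $(t,w)$ has $\min(x,1-x)\ge\mu$. By (1) and (2), changing $x$ by at most $4\zeta$ changes $v(x)$ by at most $4\omega(\xi)$. A codeword will consist of a sketch that estimates $w$ and a table of optimal values.

*The sketch.* Let $n=\lceil45L/\xi^2\rceil$. Independently for $j\in[n]$, draw $U_j$ uniformly from $((j-1)/n,j/n]$ and set $t_j=\lceil HU_j\rceil$. Draw bits $b_j(s,a)$ with means $r_{t_j}(s,a)$. The sketch stores these times and bits, so it takes at most $(H2^{SA})^n$ values. At a node of depth $t$ with wealth $w$, it outputs
$$\widetilde w=\frac1n\sum_{j:\,t_j<t}b_j(s_{t_j},a_{t_j}).$$

The variable $n\widetilde w$ is a sum of independent Bernoulli variables with total mean $nw$. At most $n(t-1)/H+1$ of them can be nonzero, so its variance is at most $n\mu+1$. Each of $\mu$, $\zeta$ and $1/n$ is at most $\zeta^2/\xi^2$. Bernstein's inequality gives
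$$\Pr(|\widetilde w-w|>\zeta)\le2e^{-n\xi^2/5}\le M^{-8}. \tag{9}$$

*The table.* For each $z=2^j/H\in[\xi^2/2,1]$ with integer $j\ge0$, call $(t',w')\in[H+1]\times z\mathbb Z$ an *anchor* if both of the following hold:

- $H+1-t'$ is a multiple of $zH$;
- $w'$ is within $4z^2/\xi^2+2z$ of $0$ or of $(t'-1)/H$.

Each $z$ contributes $O(z^{-1}(z/\xi^2+1))=O(\xi^{-2})$ anchors, so there are $O(L/\xi^2)$ in total. For each anchor and state, the table stores $V_{t'}(s,w')$ rounded down to a multiple of $\omega(\xi)$.

Every $(t,w)$ has an anchor with $t'\ge t$ and
$$(t'-t)/H+|w'-w|\le2\zeta. \tag{10}$$
Indeed, take $z\in(\zeta/2,\zeta]$, round $t$ up to its time grid, and round $w$ down to $z\mathbb Z$. The result is an anchor because $\mu\le\zeta^2/\xi^2\le4z^2/\xi^2$.

*Decoding.* Let $(T_tg)(s)=\max_a\sum_{s'}P_t(s'\mid s,a)g(s')$. This operator is nonexpansive in the supremum norm. At a node $h$ of depth $t$, choose an anchor with $t'\ge t$ that minimizes $(t'-t)/H+|w'-\widetilde w|$. Apply $T_t\cdots T_{t'-1}$ to its stored vector, and let $F(h)$ be the entry at $s_t$.

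Suppose $|\widetilde w-w|\le\zeta$. By (10), the chosen anchor has $(t'-t)/H+|w'-w|\le4\zeta$. Without rounding, $F(h)$ would be the optimal expected utility from $(t,s_t)$ with final wealth $w'+\frac1H\sum_{i\ge t'}r_i$. On every continuation, this differs from the true final wealth by at most $4\zeta$. Including the rounding,
$$|F(h)-X(h)|\le5\omega(\xi)=\gamma_k.$$

By (9), the decoded functions form a $\gamma_k$-code. Counting sketches and tables gives $\log|\mathcal F_k|\lesssim SAL^2/\xi^2$. Finally, (1) gives $\omega(\xi)\le2\xi\sqrt H\,\omega(H^{-1/2})$. So $\omega(\xi)/\xi^2\le2H\omega(H^{-1/2})$, which proves (8). ∎

### A.4 Proof of Theorem 3

**Linear utility.** At feasible wealths, $V_t(s,w)=w+g_t(s)$ with $g_t=V_t(\cdot,0)$. The gap depends only on $(t,s_t,a_t)$. We can now omit the wealth and use the supermartingales $X(h_t)=g_t(s_t)/4$, for which
$$\partial X=\tfrac14\big(r_t/H+\Delta_t\big).$$

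Take $K=\lceil\log_2H\rceil$. Let $\mathcal I_k$ consist of consecutive blocks of length $2^{K-k}$, with the last block truncated. There are at most $2^k$ of them. For rewards in $\mathcal R_D$, we have $\partial X\le1/(4H)\le\gamma_K$ on the data.

On a block $I$, store $g_{\max I+1}/4$ rounded down to multiples of $\gamma_k/2$, and decode with the operators $T_t$. The error is at most $|I|/(4H)+\gamma_k/2\le\gamma_k$. Each code has log-size $O(SL)$, so $\mathcal E\lesssim SL^2$. Lemma 1 gives, uniformly over $\mathcal R_D$,
$$\mathbb E_{\pi^*}\sum_t\Delta_t\,\mathbb 1\{\Delta_t>20\Lambda/H\}\lesssim SL^5/N.$$

With probability at least $1-SAH/M\ge1-\delta$, every triple $(t,s,a)$ absent from the data has expert probability at most $L/N$. Only absent triples can have positive gaps. The remaining gaps therefore contribute at most $(20\Lambda/H)\cdot SAHL/N$. The bound follows from (5).

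**Exponential utility.** Let $\Gamma$ be the Lipschitz constant of $u$. Each $V_t(s,\cdot)$ is nondecreasing and $\Gamma$-Lipschitz, so
$$\widetilde r_t(s,a)=\frac H\Gamma\sum_{s'}P_t(s'\mid s,a)\Big[V_{t+1}\Big(s',\frac{r_t(s,a)}H\Big)-V_{t+1}(s',0)\Big]\in[0,1].$$
The functions $g_t=V_t(\cdot,0)/\Gamma$ solve the Bellman equations for linear utility and reward $\widetilde r$. The identity $u(w+y)=u(w)+e^{\beta w}u(y)$ gives
$$\Delta_t^{r,u}=\Gamma e^{\beta w_t}\,\Delta_t^{\widetilde r,\mathrm{id}}.$$
By (4), $\pi^*$ is optimal for $(\widetilde r,\mathrm{id})$. Moreover, the suboptimality of any policy for $(r,u)$ is at most $\Gamma e^{|\beta|}$ times its suboptimality for $(\widetilde r,\mathrm{id})$. The linear case applies.

**Lower bound.** We adapt the missing-mass argument of Rajaraman et al. (2020). Make all states absorbing, and give $S-1$ of them initial probability $1/(2N)$ each. In each state, independently choose one of two actions at random to pay $1$ at every step. All other actions pay $0$.

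Each rare state is unseen with probability at least $1/2$. Given that it is unseen, the learner's mean final wealth there is at most $1/2$. Its wealth is thus at most $3/4$ with probability at least $1/3$, while the expert's is $1$. Hence
$$\mathfrak M_u\ge\frac{(S-1)H}{12N}\big(1-u(3/4)\big).\qquad∎$$

### A.5 Proof of Corollary 2

**Upper bound.** Let $b^*$ attain the maximum defining $J_r^\alpha(\pi^*)$, and put $v(x)=\min(x,b^*)$. Using $b^*$ also in the definition of $J_r^\alpha(\pi)$ gives, for every $\pi$,
$$0\le J^\alpha_r(\pi^*)-J^\alpha_r(\pi)\le\alpha^{-1}\big(J_{r,v}(\pi^*)-J_{r,v}(\pi)\big).$$
So $\pi^*$ is optimal for $(r,v)$. Since $\omega_v\le\omega_{\mathrm{id}}$ and $\omega_{\mathrm{id}}(\xi)\le2\xi$, Theorem 2 with $u=\mathrm{id}$ gives the bound.

**Lower bound.** Take the instance of Theorem 1 on $S-1$ states for $u(x)=\min(2x,1)$. Start in this instance with probability $\alpha'=\min(\alpha,1-\alpha)$. Otherwise start in an extra absorbing state that pays $1/2$ per step. Every policy then satisfies
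$$\Pr(w_{H+1}<1/2)\le\alpha\le\Pr(w_{H+1}\le1/2),$$
so $b=1/2$ attains the maximum in $J_r^\alpha$.

As $(1/2-x)_+=(1-u(x))/2$, suboptimality for $J_r^\alpha$ equals $\alpha'/(2\alpha)$ times suboptimality in the original instance. A dataset for the enlarged instance can be simulated from $N$ demonstrations of the original one. Theorem 1 completes the proof. ∎
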